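# Network Inference from a Constant Number of Observed Edges per Node

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a network from a random sample of its edges. We give one polynomial-time algorithm, with no tuning parameters, that makes at most $\varepsilon|E|$ mistakes given $\mathrm{poly}(1/\varepsilon)$ observed edges per node on average. It applies whenever no two node sets span a bipartite graph that has large average degree and no 4-cycle. The density, degree sequence and sampling rate are otherwise arbitrary and unknown. No margin or generative model is assumed. The algorithm uses node-specific constraints learned from the observed degrees, and its analysis yields a sparse regularity lemma for these networks. For hereditary bipartite classes in which edges on no 4-cycle may be deleted freely, our condition is necessary for any estimator.

## 1 Introduction

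Predicting a network from some of its edges is often treated as matrix completion. The resulting guarantees are of two kinds. The first kind bounds the error as a fraction of all $p^2$ node pairs (Chatterjee, 2015; Hsieh et al., 2015). For a sparse network, the empty graph already does well by this measure.

The second kind bounds the error as a fraction of the true edges. Tang et al. (2016) sought such a guarantee by combining low rank with a degree prior learned for each node. Their degree-dependent term, however, is never smaller than the number of edges. On a $d$-regular network, their nuclear norm term is informative only with at least of order $(pd)^{1/4}$ observed edges per node.

This paper asks which networks can be recovered efficiently from a *constant* number of observed edges per node. This order is the best possible, since a smaller sample leaves most nodes untouched. Our answer is combinatorial.

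**Definition.** A 0/1 matrix is *$k$-tame* if every $N\times M$ submatrix that contains no all-ones $2\times2$ submatrix has at most $k(N+M)$ ones. A graph is $k$-tame if its adjacency matrix is.

For hereditary classes of bipartite graphs, uniform tameness is known as *degree-boundedness*. Tame networks include overlapping protein complexes modeled as cliques, disk graphs, hyperbolic graphs, graphs of bounded twin-width, and all thresholded matrices of rank three. We show that $\varepsilon^{-C(k)}p$ observed edges suffice to recover any $k$-tame network with relative error $\varepsilon$. The guarantee tolerates a small fraction of arbitrary edits. It also extends to graphs of bounded VC dimension that fill a constant fraction of a tame graph.

Section 2 gives the structure theorem and the recovery bounds. Section 3 describes the algorithm, and Section 4 reviews earlier work. Section 5 contains examples and converses. Section 6 concludes, and Section 7 proves the main bound.

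**Notations.** The network is $G=(V,E)$, with $|V|=p$ and adjacency matrix $\mathbf E$. Each edge enters the observed set $\Omega$ independently with probability $\rho$. We identify a 0/1 matrix $A$ with its set of ones, and write $A_x$ for a row and $A^y$ for a column. The VC dimension of a graph is that of its rows.

The norm $\|\cdot\|_1$ is entrywise, and $\|Z\|_{\infty\to1}$ is the maximum of $u^\top Zu'$ over sign vectors. We write $\|X\|_{\max}\le\Gamma$ if $X_{xy}=\langle u_x,u'_y\rangle$ with $\|u_x\|\le1$ and $\|u'_y\|\le\Gamma$.

The letter $C$ denotes constants that depend only on $k$ and the VC bound $v$. Throughout, $0<\varepsilon\le1/2$, so constant factors can be absorbed into $\varepsilon^{-C}$. In proofs we may assume that $1/\varepsilon$ is an integer.

## 2 Network Inference for Tame Networks

We use the following known facts.

* **(F1)** For all $k,q$ there is an integer $f$ such that every $N\times M$ submatrix of a $k$-tame matrix either contains an all-ones $q\times q$ submatrix or has at most $f(N+M)$ ones (McCarty, 2021).
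* **(F2)** A family of VC dimension at most $v$ has at most $(n+1)^v$ traces on $n$ points (Sauer–Shelah).
* **(F3)** For $\eta\le1$, such a family on at most $n$ points has a subfamily of size at most $C\eta^{-v}$ that approximates every member within Hamming distance $\eta n$ (Haussler, 1995).
* **(F4)** $|\langle Z,X\rangle|\le2\|X\|_{\max}\|Z\|_{\infty\to1}$ (Grothendieck's inequality).
* **(F5)** Let $\zeta_e$ be independent and centered. For any set of at most $2^n$ vectors $u$ with $|u_e|\le h_e$, we have $\mathbb E\max_u\sum_eu_e\zeta_e\le3(n\sum_eh_e^2\operatorname{Var}\zeta_e)^{1/2}$ (symmetrization and Massart's lemma).

A $k$-tame graph has VC dimension $O(k^2)$, because it cannot contain the incidence matrix of a projective plane of order at least $2k$.

### 2.1 Inducing a sparse factorization

**Theorem 1.** *For every $k$-tame graph $G$ there are sets $S_i,T_i\subseteq V$ with $\sum_i(|S_i|+|T_i|)\le\varepsilon^{-C}p$ such that the graph of all pairs joining some $S_i$ to $T_i$ differs from $G$ in at most $\varepsilon|E|$ pairs.*

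Thus $\mathbf E$ is close to a Boolean product of two matrices with $O(p)$ ones, however many edges $G$ has. We prove the lemmas in the generality needed later.

Let $G_0\subseteq H$, where $G_0$ has VC dimension at most $v\ge1$ and $H$ is $k$-tame. Put $q=v+1$. Let $A\subseteq B$ be the $N\times M$ submatrices of their adjacency matrices on the same rows and columns. A positive integer $d$ and a number $w$ *fit* $A$ if

$$|B|+d\sum_x(1+|A_x|/d)^{2q+2}\le w. \tag{1}$$

This implies $Nd\le w$ and $\sum_x|A_x|^i\le d^{i-1}w$ for $1\le i\le2q+2$.

**Lemma 1.** *In a family of VC dimension at most $v$ on $n$ points, at most $Cmn^{q-1}$ ordered $q$-tuples lie inside a member of size at most $m$.*

*Proof.* Let $u=\lfloor n/(2m)\rfloor$ and draw $q+u$ independent uniform points. If the first $q$ lie in such a member, the others all avoid it with probability at least $1/2$. In that case $\{1,\dots,q\}$ is one of the index sets cut out by the family. By (F2) and exchangeability, this last event has probability at most

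$$(q+u+1)^v\Big/\binom{q+u}{q}\le \frac{C}{u+1}\le \frac{2Cm}{n}.\qquad∎$$

The next lemma applies to an arbitrary subset of the edges, which allows us to iterate it.

**Lemma 2.** *There is an integer $c_1=c_1(k,v)\ge1$ with the following property. Let $\theta=\varepsilon^{c_1}$, let $(d,w)$ fit $A$ with $d\ge1/\theta$, and let $F\subseteq A$ have $|F|\ge\varepsilon w$. Call $(x,J)$ a* witness *if $|B_x|\le d/\theta$, $J\in F_x^q$, and*

$$|A_{x'}\cap F_x|\ge\theta d\quad\text{for every row }A_{x'}\text{ containing }J.$$

*Call $J$* popular *if it occurs in at least $\theta w/M$ witnesses. Then at least $\theta d^{q-1}w$ witnesses have a popular tuple.*

*Proof.* In this proof $C$ does not depend on $c_1$, which we take large. Both notions depend only on the set of entries of $J$.

Put $d'=16d/\varepsilon^2$. Discard the rows with $|F_x|<\varepsilon d/4$, then those with $|A_x|>4d/\varepsilon$, and then those with $|B_x|>d'$. By (1), each step loses at most $\varepsilon w/4$ ones of $F$. Hence at least $w/d'$ rows remain.

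Let $K=\max(f,q)+1$, with $f$ from (F1). Let $\mathcal P$ consist of the pairs $(x,I)$ in which $x$ remains, $I$ is a $K$-subset of $F_x$, and every $q$-subset of $I$ forms a witness with $x$. A remaining row has at least $(\varepsilon d/4K)^K$ subsets of size $K$ in $F_x$. By Lemma 1, applied to the traces of the rows on $F_x$, at most $C\theta d\,(d')^{K-1}$ of these fail. Therefore

$$|\mathcal P|\ge\varepsilon^Cd^{K-1}w.$$

Let $\mathcal P'\subseteq\mathcal P$ consist of the pairs with no popular $q$-subset. Put each column into a random set $Z$ independently with probability $\pi=1/(2d')$. Select row $x$ if $(x,B_x\cap Z)\in\mathcal P'$. The expected number of selected rows is at least $|\mathcal P'|\pi^K/2$.

In $B$, a selected row shares $q$ columns of $Z$ with fewer than $2^K\theta w/M$ selected rows, itself included. Greedily choose a maximal set of selected rows in which no two share $q$ such columns, and let $n$ be its size. By (F1), $Kn\le f(n+|Z|)$, so $n\le f|Z|$. Taking expectations,

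$$|\mathcal P'|\pi^K/2\le2^K(\theta w/M)\,f\pi M.$$

Thus $|\mathcal P'|\le C\theta(d')^{K-1}w\le|\mathcal P|/2$.

Every pair in $\mathcal P\setminus\mathcal P'$ contains a witness with a popular tuple, and each witness lies in at most $(d')^{K-q}$ pairs. This gives at least $\varepsilon^Cd^{q-1}w\ge\theta d^{q-1}w$ such witnesses. ∎

From now on $\theta=\varepsilon^{c_1}$. In Lemma 2, take one popular tuple, let $S$ be the rows of its witnesses, and let $T=A_{x'}$ for some $x'\in S$. Then

$$|S|\ge\theta w/M,\quad |T|\le d/\theta,\quad\text{and for all }x\in S:\quad |A_x|\le d/\theta,\quad |F_x\cap T|\ge\theta d. \tag{2}$$

Such blocks can be found without knowing $A$, provided we have a moderately larger matrix $U$ that contains most of it.

**Procedure Blocks$(U,d,b)$.** Set $R=U$. While there is a row $x^*$ with $|R_x\cap R_{x^*}|\ge d/b$ for at least $d/b$ rows $x$, let $S$ consist of $\lceil d/b\rceil$ of those rows, record the block $S\times R_{x^*}$, and delete it from $R$.

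**Lemma 3.** *Let $(d,w)$ fit $A$, with $d\ge1/\theta$ and $M\le2N$. Suppose $|U_x|\le Ld$ for all $x$, and put $b=\theta^{-7}$. The procedure records at most $Lb^2N/d$ blocks, each with at most $d$ rows and $Ld$ columns. Each row lies in at most $Lb$ blocks. Fewer than $\varepsilon w$ ones of $A\cap U$ remain uncovered.*

*Proof.* A block removes at least $d/b$ ones from each of its rows, which gives the counts.

Suppose that $F=A\cap R$ has at least $\varepsilon w$ ones at termination. Take $S,T$ from (2), so that $|S|\ge\theta d/2$. By Cauchy–Schwarz,

$$\sum_{x,x'\in S}|F_x\cap F_{x'}|\ge(|S|\theta d)^2/|T|\ge\theta^3d|S|^2.$$

For some $x^*\in S$, the numbers $|F_x\cap F_{x^*}|$ therefore average at least $\theta^3d$ over $x\in S$. Each is at most $d/\theta$. Hence at least $\theta^4|S|/2\ge d/b$ of them are at least $\theta^3d/2\ge d/b$. This contradicts termination. ∎

*Proof of Theorem 1.* If $|E|\le p/\theta$, use single edges. Otherwise take $G_0=H=G$. Sort the nodes by decreasing degree and cut the list into *levels* $V_0,V_1,\dots$ with $|V_j|=2^j$, padding with fewer than $p$ isolated nodes. *Slice $j$* has rows $V_j$ and columns $V_0\cup\dots\cup V_j$. Every edge appears in some slice, and every slice has $M<2N$.

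Let $d_j$ be the larger of $1/\theta$ and the maximum degree in $V_j$. Then $d_j$ and $w_j=C2^jd_j$ fit slice $j$. No degree in $V_j$ exceeds any degree in $V_{j-1}$, so $\sum_jw_j\le C|E|$.

Apply Lemma 3 to each slice with $U=A$ and $L=1$. In each block, use (F3) to round every row to one of $\varepsilon^{-C}$ patterns, changing at most $\varepsilon d/b^2$ entries per row. Each pattern gives a set $T_i$, and the rows rounded to it form $S_i$.

Slice $j$ contributes at most $2\varepsilon w_j$ errors and total set size at most $\varepsilon^{-C}2^j$. Sum over $j$ and replace $\varepsilon$ by $\varepsilon/C$. ∎

### 2.2 Recovery Error Bound

Our main result concerns Algorithm 1 of Section 3.

**Theorem 2.** *Given $k,v,\varepsilon$, the seven integer parameters of Algorithm 1 can be set to values at most $\varepsilon^{-C}$ so that the following holds. Let $G$ be any graph. Let $G_0\subseteq H$ be graphs on the same nodes, where $G_0$ has VC dimension at most $v$ and $H$ is $k$-tame. Given $\Omega$ and $\rho$, the algorithm returns $\hat E$ with*

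$$\mathbb E|\hat E\triangle E|\le\varepsilon|E(H)|+\varepsilon^{-C}\left(\frac p\rho+|E\triangle E(G_0)|\right).$$

The algorithm is not given $G_0$ or $H$. If $G$ itself is tame, take $G_0=H=G$. The relative error then decays as a power of $\rho|E|/p$, the expected number of observed edges per node. There is no logarithmic factor and no dependence on the maximum degree. The proof is in Section 7.

### 2.3 Learning the Parameters via Cross Validation

Held-out edges remove the need to know $k$, $v$, $\varepsilon$ or $\rho$.

**Theorem 3.** *There is a single randomized algorithm that receives only $V$ and $\Omega$, runs in time $p^{O(1)}$ with an absolute exponent, and has the following property. For every $k$ there is $C$ such that, if $G$ is $k$-tame and $\rho|E|\ge\varepsilon^{-C}p$, then with probability at least $1-\varepsilon$,*

$$|\hat E\triangle E|\le\varepsilon|E|.$$

*With $C=C(k,v)$, tameness of $G$ may be replaced by the existence of $G_0\subseteq H$ as in Theorem 2 with $|E(H)|\le|E|/\varepsilon$ and $|E\triangle E(G_0)|\le\varepsilon^C|E|$.*

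*Proof.* Split $\Omega$ into $\Omega_1$ and $\Omega_2$ by fair coins. Run Algorithm 1 on $\Omega_1$ with every rate in $\{p^{-3},2p^{-3},\dots,1\}$ and every choice of parameters in $\{1,\dots,p\}$. This gives $p^{10}$ candidates $\hat E_i$.

The hypothesis forces $p\ge\varepsilon^{-C}$. For large $C$, the parameters that Theorem 2 prescribes for accuracy $\varepsilon^{14}$ are therefore tried. Some rate is within $p^{-3}$ of $\rho/2$, and the two sampling laws are within $1/p$ in total variation. At that rate the expected error is at most $\varepsilon^{12}|E|$.

By Markov's and Chernoff's inequalities, the following all hold with probability at least $1-\varepsilon/2$:

* some candidate has error at most $\varepsilon|E|/100$;
* the set $E'=E\setminus\Omega_1$ has at least $|E|/3$ edges;
* $|\Omega_2|\ge p$.

Let $u$ be uniform on $E'$ and $u_i$ uniform on $E_i'=\hat E_i\setminus\Omega_1$, discarding empty candidates. Their total variation distance is

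$$\tau_i=1-|E_i'\cap E'|/\max(|E_i'|,|E'|).$$

Hence $\tau_i\le|E'_i\triangle E'|/|E'|$. Conversely, $|E'_i\triangle E'|\le4\tau_i|E'|$ when $\tau_i\le1/2$.

Given $\Omega_1$ and $|\Omega_2|$, the set $\Omega_2$ is a uniform subset of $E'$. Choose $\hat\imath$ to minimize the largest discrepancy between $u_{\hat\imath}$ and the empirical measure of $\Omega_2$ over the sets $\{u_i>u_{i'}\}$. This minimum distance estimate satisfies $\tau_{\hat\imath}\le3\min_i\tau_i+2\delta$, where $\delta$ is the same discrepancy for $u$ (Devroye and Lugosi, 2001, Chapter 6).

By Hoeffding's inequality for sampling without replacement, $\delta\le p^{-1/3}$ except with probability $2p^{20}e^{-2p^{1/3}}\le\varepsilon/2$. Then $\tau_{\hat\imath}\le\varepsilon/4$, and we return $E'_{\hat\imath}\cup\Omega_1$. ∎

In particular, one sample of unknown rate determines the number of true edges, and the degree sequence in $\ell_1$, to relative error $\varepsilon$.

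## 3 Model and Optimization

### 3.1 Matrix Completion with a Learned Node-Specific Budget

The algorithm predicts with rules of the form "a node adjacent to $y_1,\dots,y_q$ is probably adjacent to $z$". Lemma 2 implies that most edges follow from rules supported by many nodes. When only a few edges per node are seen, however, a rule may never appear in the sample.

We therefore smooth each observed row with a learned matrix $\Pi$. The diagonal entry $\Pi_{yy}$ controls the variance at node $y$, and we give it a budget that grows as $y$ rises in the observed degree ranking. This budget is our node-specific degree prior. The largest hubs have enough data to need no smoothing.

### 3.2 Optimization

We first create independent samples. With probability $(1-e^{-\rho})/\rho$, give an observed edge a Poisson$(\rho)$ number of tokens, conditioned to be positive. Otherwise give it none. Every true edge now has an independent Poisson$(\rho)$ number of tokens.

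Give each token a random direction and send it to one of $2q+7$ count matrices at random. Dividing by $\lambda=\rho/(4q+14)$ yields independent matrices $Y$ with independent entries and

$$\mathbb EY_{xy}=\mathbf E_{xy},\qquad\operatorname{Var}Y_{xy}=\mathbf E_{xy}/\lambda.$$

Each step below uses fresh matrices, restricted to the rows and columns in question.

**Algorithm 1** (parameters $q,D,\ell,a,s,b,\Gamma$).

1. **Degrees.** Put $\hat d_x=\sum_yY_{xy}$. Form levels and slices as in Theorem 1, sorting by $\hat d_x$. Set
$$d_j=\Big\lceil\max\big(D/\lambda,\ \max_{x\in V_j}\hat d_x\big)\Big\rceil.$$
Run Steps 2–5 on each slice $j$, with $d=d_j$.

2. **Smoothing.** Call the column level $V_{j-c}$ *near* if $2^c\le d^{2q+2}$, and *far* otherwise. For each near level, use two samples on $V_j\times V_{j-c}$ to solve
$$\max_\Pi\ \langle Y'^\top Y'',\Pi\rangle\quad\text{s.t.}\quad0\preceq\Pi\preceq I,\quad\Pi_{yy}\le\ell(c+1)^a/d. \tag{3}$$
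On the near columns, let $\Pi$ be the direct sum of these solutions. On the far columns, let $\Pi=I$. Steps 3 and 4 treat these two groups separately.

3. **Rules.** Using $2q+2$ samples, define
$$\hat\nu(y_1,\dots,y_{q+1})=\sum_{x\in V_j}\prod_{t=1}^{q+1}(Y^{(2t-1)}\Pi)_{xy_t}(Y^{(2t)}\Pi)_{xy_t}.$$
For a $q$-tuple $J$, let $T(J)$ be the $sd$ columns $z$ with largest $\hat\nu(J,z)$, or all columns of the group if there are fewer.

4. **Lists.** Randomly order the tokens of row $x$ in the group, using a fresh sample. If there are at least $sq$, cut the first $sq$ into $s$ tuples $J$ and add each $T(J)$ to the initially empty list $U_x$. Over both groups, $|U_x|\le2s^2d$.

5. **Completion.** Run Blocks$(U,d,b)$. In each block solve
$$\max_X\ \langle2Y-\mathbf 1,X\rangle\quad\text{s.t.}\quad0\le X\le1,\quad\|X\|_{\max}\le\Gamma, \tag{4}$$
where $\mathbf 1$ is the all-ones matrix. Add to $\hat E$ every pair of distinct original nodes with $X_{xy}>1/2$.

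The sets $T(J)$ are computed only for the $O(sp)$ tuples drawn in Step 4. Problems (3) and (4) are semidefinite programs, and solving them to additive accuracy $p^{-2}$ does not affect Theorem 2. The running time is thus a fixed polynomial in $p$, the parameters and $\log(1/\rho)$.

## 4 Related Work

Our observation model is that of Hsieh et al. (2015) and Tang et al. (2016). Problem (4) is a linear analogue of their weighted loss. Other guarantees for binary matrices assume a small nuclear norm or max-norm (Srebro and Shraibman, 2005; Davenport et al., 2014; Chatterjee, 2015). Section 5 shows that tame networks can be far from every matrix of bounded max-norm.

Results that use very few entries per row assume global low rank together with incoherence or bounded entries (Bordenave et al., 2020; Cao et al., 2023; Zhang et al., 2026). Step 2 shares with the last two the idea of estimating a column Gram matrix. The use of Grothendieck's inequality to avoid logarithms follows Srebro and Shraibman (2005) and Guédon and Vershynin (2016). Our rules are association rules in the sense of Agrawal et al. (1993). Lemma 1 is the double sampling argument of Vapnik and Chervonenkis.

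On the combinatorial side, (F1) builds on Kühn and Osthus (2004), and the random restriction in Lemma 2 resembles one used by McCarty (2021). The closest result is due to Hunter et al. (2025). They show that a graph of average degree $d$ contains either an induced $C_4$-free subgraph of average degree at least $k$, or $d$ nodes spanning $\Omega_k(d^2)$ edges. Their hypothesis is weaker than tameness for nonbipartite graphs, and their conclusion is one dense block. Theorem 1 describes almost all edges, across all degree scales. It is a sparse counterpart of the regularity lemmas for bounded VC dimension (Alon et al., 2007; Lovász and Szegedy, 2010), which allow $\varepsilon p^2$ errors.

To our knowledge, no recovery guarantee from $O(p)$ edges was known for general tame networks, even with unlimited computation.

## 5 Examples and Limits

### 5.1 Networks covered

It suffices to check tameness on disjoint row and column sets, at the cost of doubling $k$. Indeed, a random bipartition of $V$ retains a quarter of the ones of a submatrix, and half of its rows and columns, in expectation. The following networks are tame.

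* **Overlapping complexes.** Take a union of cliques with each node in at most $k$ of them. Between disjoint sets spanning no 4-cycle, each clique contributes at most a star.
* **Thresholded matrices of rank three.** Their submatrices on disjoint sets are point–halfspace incidence matrices in $\mathbb R^3$. These have linearly many ones when $C_4$-free (Chan and Har-Peled, 2023).
* **Disk graphs.** The same linear bound holds for intersections between two families of disks (Keller and Smorodinsky, 2024). This includes all distance threshold graphs in the hyperbolic plane, a standard model of scale-free networks.
* **Graphs of bounded twin-width** (Bonnet et al., 2021).

The supergraph $H$ gives further cases. Taking $H$ complete covers all dense graphs of bounded VC dimension, including dense thresholded matrices of any fixed rank. For a unit ball graph in any fixed dimension, partition space into small cubes and let $H$ join nodes in equal or nearby cubes. Then $H$ is a union of cliques with bounded overlap, and $|E(H)|=O(|E|+p)$.

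### 5.2 Bounded max-norm is not enough

Take a complete binary tree with $N=2^h$ leaves, and join each leaf to its $h-1$ proper ancestors other than the root. This graph is tame: if no two chosen leaves share two chosen ancestors, then each leaf shares only its highest chosen ancestor.

Suppose $X_{xy}=\langle u_x,u'_y\rangle$ with $\|u_x\|\le1$ and $\|u_y'\|\le\Gamma$. Let $\bar u_y$ be the mean of $u_x$ over the $n_y$ leaves below $y$. If column $y$ has $\ell_1$ error at most $n_y/2$, comparison with its sibling gives $\|\bar u_y-\bar u_{\mathrm{parent}(y)}\|\ge1/(4\Gamma)$. Orthogonality of martingale increments gives

$$\sum_yn_y\|\bar u_y-\bar u_{\mathrm{parent}(y)}\|^2\le N.$$

The total error is therefore at least $(h-1-16\Gamma^2)N/2$. For fixed $\Gamma$ this is $(1/2-o(1))|E|$.

### 5.3 Tameness is necessary

**Theorem 4.** *Let $\mathcal C$ be a class of bipartite graphs closed under induced subgraphs. Each of the following conditions implies that, for some $k$, all its members are $k$-tame.*

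1. *For some $L$, every member has an approximation as in Theorem 1 with $\varepsilon=1/4$ and total set size at most $Lp$.*
2. *The class is closed under deleting an edge that lies on no 4-cycle, and there are a constant $L$ and an estimator that errs on at most $|E|/10$ pairs, with probability at least $0.9$, whenever $G\in\mathcal C$ and $\rho|E|\ge Lp$.*

*Proof.* Otherwise $\mathcal C$ contains $C_4$-free graphs $G^*$ with $m=\kappa p$ edges and $\kappa$ arbitrarily large. We may assume that no induced subgraph of $G^*$ has a larger ratio of edges to nodes.

(1) Let $Q$ be the nodes of degree above $10\kappa$ in the approximating graph. Then $|Q|\le p/4$, so $Q$ spans at most $m/4$ edges of $G^*$. At least $m/2$ edges are thus covered and have an endpoint outside $Q$.

If $S_i\not\subseteq Q$, then $|T_i|\le10\kappa+1$. Two nodes of $T_i$ have at most one common neighbor. By Cauchy–Schwarz, the number of edges between $S_i$ and $T_i$ is then at most

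$$|S_i|+|T_i|\sqrt{|S_i|}\le(|S_i|+|T_i|)(1+\sqrt{10\kappa+1}).$$

The same final bound holds if $T_i\not\subseteq Q$. Summing gives $\kappa/2\le L(1+\sqrt{10\kappa+1})$, which fails for large $\kappa$.

(2) Keep each edge of $G^*$ with probability $1/2$ to obtain $G\in\mathcal C$, and take $\rho=1/2$. Given $\Omega$, the unobserved edges of $G^*$ belong to $G$ independently with probability $1/3$. There are about $3m/4$ of them. With probability tending to one as $\kappa\to\infty$, any estimator makes at least $m/5$ mistakes while $\rho|E|\ge m/5\ge Lp$. This is a contradiction. ∎

The $k$-tame graphs themselves have the closure property in condition 2. For hereditary bipartite classes with this property, Theorems 3 and 4 show that uniform tameness, recoverability from $O(p)$ edges, and polynomial-time recoverability from $O(p)$ edges are equivalent.

## 6 Conclusion

Every tame network can be recovered in polynomial time from a constant number of observed edges per node, whatever its degree sequence. The observed degrees determine both the slices and the smoothing budget of each node.

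The exponent $C$ is large, and we make no claim about practical performance. Our results do not cover all sparse thresholded matrices of higher rank, since point–halfspace incidences in $\mathbb R^4$ are not uniformly tame (Hunter et al., 2025). We also leave open the case of sampling that is biased toward hubs.

## 7 Proof of Theorem 2

**Problem setting.** Put $\Delta=|E\triangle E(G_0)|$. If $\deg_{G_0}x>2\deg_Gx$, then isolating $x$ in $G_0$ decreases $\Delta$. Isolating nodes and padding together raise the VC dimension by at most one. After increasing $v$ by one, we may therefore assume that $\deg_{G_0}\le2\deg_G$ everywhere. Set

$$q=v+1,\qquad\sigma=\theta^{q+4},\qquad s=\sigma^{-2},\qquad b=\theta^{-7},$$

$$w_j=\sum_{x\in V_j}\Big[\deg_Hx+d_j(1+2\deg_Gx/d_j)^{2q+2}\Big],\qquad w_*=\sum_jw_j.$$

For any set of columns of slice $j$, write $A$ for the submatrix of $G_0$ and $\bar A$ for that of $G$. Then $(d_j,w_j)$ fits $A$, and (1) remains true with $|A_x|$ replaced by $g_x=\max(|A_x|,|\bar A_x|)$. We also have $d_j\ge D$ and $1/\lambda\le d_j/D$. We will choose $D\ge1/\theta$.

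**Lemma 4.** $\mathbb Ew_*\le C(|E(H)|+\Delta+Dp/\rho)$.

*Proof.* The sorting gives $\sum_j2^jd_j\le C(\sum_x\hat d_x+Dp/\lambda)$, and $\mathbb E\sum_x\hat d_x=2|E|$.

Put $r=2q+2$, and let $x\in V_j$ have degree $g>0$. Then $d_j(1+2g/d_j)^r\le C(d_j+g^r/d_j^{r-1})$. Also $d_j\ge(P+1)/(2\lambda)$, where $P=\lambda\hat d_x$ is Poisson$(\lambda g)$. Since

$$\mathbb E(P+1)^{1-r}\le\mathbb E\frac{(r-1)!}{(P+1)\cdots(P+r-1)}\le\frac{(r-1)!}{(\lambda g)^{r-1}},$$

we get $\mathbb E[g^r/d_j^{r-1}]\le Cg$. Sum over $x$ and use $|E|\le|E(H)|+\Delta$. ∎

We now condition on Step 1. We first show that (3) has a good feasible point.

**Lemma 5.** *There is an integer $c_2=c_2(k,v)$ with the following property. If $(d,w)$ fits $A$ and $M\sum_y|A^y|^2\le w^2$, then for every $\varepsilon\le1/2$ there is $0\preceq\Pi\preceq I$ with*

$$\Pi_{yy}\le\varepsilon^{-c_2}/d\ \text{ for all }y,\qquad\langle A^\top A,I-\Pi\rangle\le\varepsilon w.$$

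*Proof.* If $d<1/\theta$, take $\Pi=I$. Otherwise, note that by Cauchy–Schwarz any $\delta^2M$ columns hold at most $\delta w$ ones.

Start with $F=A$. While $|F|\ge\varepsilon w$, take $S_t,T_t$ from (2) and delete $S_t\times T_t$ from $F$. Since $|A|\le w$, there are at most $M/(\theta^2d)$ steps and $\sum_t|S_t|\le w/(\theta d)$. Each row lies in at most $\theta^{-2}$ sets $S_t$.

Let $Q$ be the columns that lie in more than $\theta^{-5}$ sets $T_t$. As $\sum_t|T_t|\le M/\theta^3$, we have $|Q|\le\theta^2M$. Put $T'_t=T_t\setminus Q$, and call $t'$ a *neighbor* of $t$ if $|T_t'\cap T_{t'}|\ge\theta^6d$. Each $t$ has at most $\theta^{-12}$ neighbors.

By (F3), choose at most $\theta^{-C}$ rows of $A$ that approximate every row on $T'_t$ within $\theta^6d$. Add the neighboring sets $T_{t'}$, which are also rows of $A$. The columns of $A$ have VC dimension at most $v$, because $G_0$ is undirected. By (F2), the chosen rows therefore cut $T'_t$ into at most $\theta^{-C}$ cells. Let $P$ be the orthogonal projection onto the span of the indicators of all cells, over all $t$. Then $\operatorname{tr}P\le\theta^{-C}M/d$.

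Suppose row $x$ is used in steps $t_1<\dots<t_n$. Outside $Q$, the ones it loses at step $t_i$ form the set

$$(A_x\cap T'_{t_i})\setminus(T_{t_1}\cup\dots\cup T_{t_{i-1}}).$$

Replace $A_x$ by its approximating row and omit the sets that are not neighbors of $t_i$. This changes at most $n\theta^6d$ elements and produces a union of cells. The sum of the $n$ indicators thus has squared distance at most $n^3\theta^6d\le n\theta^2d$ from the range of $P$. These squared distances sum to at most $\theta w$ over all rows.

At most $(\varepsilon+\theta)w$ ones remain in $F$ or lie in $Q$. Hence $\|A(I-P)\|_F^2\le6\varepsilon w$.

Let $R$ be the coordinate projection that deletes the columns with $P_{yy}>\operatorname{tr}P/(\varepsilon^2M)$. There are at most $\varepsilon^2M$ of them. The matrix $\Pi=RPR$ has diagonal entries at most $\varepsilon^{-C}/d$, and

$$\langle A^\top A,I-\Pi\rangle=\|A(I-R)\|_F^2+\|AR(I-P)\|_F^2\le15\varepsilon w.$$

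Replace $\varepsilon$ by $\varepsilon/15$. ∎

Let $\xi$ be a positive integer power of $\varepsilon$, to be fixed at the end, and set $\ell=\xi^{-c_2}$ and $a=2c_2$. For each slice and each of its two column groups, put $\beta=\|\bar A\Pi-A\|_F^2$, with $\Pi$ from Step 2.

**Lemma 6.** *If $D\ge(\ell/\xi)^2$, the sum of all the $\beta$ has expectation at most $C(\xi w_*+\Delta)$.*

*Proof.* The far groups contribute at most $2\Delta$. Consider a near submatrix $V_j\times V_i$ with $i=j-c$. Write $d=d_j$ and

$$\mathcal E(\Pi)=\langle\bar A^\top\bar A,I-\Pi\rangle=\|\bar A(I-\Pi)^{1/2}\|_F^2.$$

Here $M\sum_y|A^y|^2\le2^id_iw_i\le w_i^2$. Apply Lemma 5 with $w=w_i+w_j$ and accuracy $\xi/(c+1)^2$. It gives a point $\Pi^*$ feasible for (3) with

$$\mathcal E(\Pi^*)\le\frac{2\xi(w_i+w_j)}{(c+1)^2}+2|\bar A\triangle A|.$$

Put $Z=Y'^\top Y''-\bar A^\top\bar A$. The max-norm of a positive semidefinite matrix is at most its largest diagonal entry. Optimality and (F4) therefore give

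$$\mathcal E(\Pi)\le\mathcal E(\Pi^*)+\frac{4\ell(c+1)^a}{d}\|Z\|_{\infty\to1}.$$

Write $Z=(Y'-\bar A)^\top Y''+\bar A^\top(Y''-\bar A)$. When the first term is tested against sign vectors, the coefficient of $(Y'-\bar A)_{xy}$ is at most $\|Y''_x\|_1$ in absolute value. Moreover $\mathbb E\|Y_x''\|_1^2\le(g_x+d)^2$. In the second term the coefficients are bounded by $g_x$.

Apply (F5) to both terms, conditioning on $Y''$ for the first. Since $M\le2^{-c}w_j/d$,

$$\mathbb E\|Z\|_{\infty\to1}\le C\Big(\frac M\lambda\sum_x(g_x+d)^3\Big)^{1/2}\le\frac{C2^{-c/2}dw_j}{\sqrt D}.$$

Finally, $\|\bar A\Pi-A\|_F^2\le2\mathcal E(\Pi)+2|\bar A\triangle A|$. Sum over $i\le j$, using the convergence of $\sum_c(c+1)^{-2}$ and $\sum_c(c+1)^a2^{-c/2}$. ∎

Next fix one nonempty column group of one slice, with $M$ columns, $d=d_j$ and $w=w_j$. For any tuple $I$, let $\nu(I)$ count the rows of $A$ that contain it. For a $q$-tuple $J$, put $\mu(J)=\sum_z\nu(J,z)$. Call the rule $(J,z)$ *strong* if

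$$\nu(J,z)\ge\sigma w/M\qquad\text{and}\qquad\nu(J,z)\ge\sigma\mu(J)/d.$$

**Lemma 7.** *For all but at most $\varepsilon w$ ones $(x,z)$ of $A$, at least $\sigma|A_x|^q$ tuples $J\in A_x^q$ make $(J,z)$ strong.*

*Proof.* Let $F$ be the set of exceptions. Suppose $|F|\ge\varepsilon w$ and apply Lemma 2. The number of witnesses with $\mu(J)>2d\nu(J)/\theta$ is at most

$$\frac\theta{2d}\sum_J\mu(J)=\frac\theta{2d}\sum_x|A_x|^{q+1}\le\frac\theta2d^{q-1}w.$$

So at least $\theta d^{q-1}w/2$ witnesses $(x,J)$ satisfy both $\nu(J)\ge\theta w/M$ and $\nu(J)\ge\theta\mu(J)/(2d)$.

For each of them, the definition of a witness gives $\sum_{z\in F_x}\nu(J,z)\ge\theta d\nu(J)$. This sum has at most $d/\theta$ terms, each at most $\nu(J)$. Hence at least $\theta d/2$ terms are at least $\theta^2\nu(J)/2$, and these rules are strong.

We obtain at least $\theta^2d^qw/4$ triples $(x,J,z)$ with $(x,z)\in F$, $J\in A_x^q$, $|A_x|\le d/\theta$ and $(J,z)$ strong. By the definition of $F$, there are fewer than $|F|\sigma(d/\theta)^q\le\theta^4d^qw$ such triples. This is a contradiction. ∎

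**Lemma 8.** *Condition on Step 2, and suppose that $\Pi_{yy}\le\Lambda/d$ on the group, where $\Lambda\ge1$. Then*

$$\mathbb E|A\setminus U|\le4\varepsilon w+\varepsilon^{-C}\big(\beta+|\bar A\triangle A|+\Lambda^{2q+2}M+w/D\big),$$

*where $C$ does not depend on $\xi$ or $D$.*

*Proof.* Write $\hat\nu-\nu=e_1+e_2$ on $(q+1)$-tuples, with $e_1=\mathbb E\hat\nu-\nu$.

*Bias.* Put $W_{xy}=(\bar A\Pi)_{xy}^2$, so that $\mathbb E\hat\nu=\sum_xW_x^{\otimes(q+1)}$. We have $\|W_x\|_1\le g_x$. Since $A_{xy}^2=A_{xy}$, Cauchy–Schwarz gives $\|W_x-A_x\|_1\le2\sqrt{g_x}\,\|\bar A_x\Pi-A_x\|_2$. Telescoping the tensor powers,

$$\|e_1\|_1\le(q+1)\sum_xg_x^q\|W_x-A_x\|_1\le Cd^q\sqrt{w\beta}.$$

*Variance.* Put

$$m_{xy}=\mathbb E(Y\Pi)_{xy}^2=W_{xy}+\lambda^{-1}\sum_{y'\in\bar A_x}\Pi_{y'y}^2.$$

We have $\sum_{y'}\Pi_{y'y}^2\le\Pi_{yy}\le\Lambda/d$ and $\lambda d\ge1$. It follows that $m_{xy}\le\Lambda(1+g_x/d)$ and $\sum_ym_{xy}\le2\Lambda g_x$. Independence across rows and samples gives

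$$\mathbb E\|e_2\|_2^2\le\sum_x\Big(\sum_ym_{xy}^2\Big)^{q+1}\le C\Lambda^{2q+2}d^qw.$$

*Missed rules.* Call a strong rule *missed* if $z\notin T(J)$. In that case $|T(J)|=sd\ge4d/\sigma$, while at most $2d/\sigma$ columns $z'$ have $\nu(J,z')\ge\nu(J,z)/2$. So at least $2d/\sigma$ columns $z'\in T(J)$ satisfy

$$\nu(J,z')<\nu(J,z)/2\qquad\text{and}\qquad\hat\nu(J,z')\ge\hat\nu(J,z).$$

The error $|\hat\nu-\nu|$ is therefore at least $\nu(J,z)/4$, either at $(J,z)$ or at every such $(J,z')$. Each $J$ has at most $d/\sigma$ strong rules. We can thus assign distinct entries to the missed rules, each with error at least $\nu(J,z)/4\ge\tau/4$, where $\tau=\sigma w/M$.

At such an entry, $|e_1+e_2|\le2|e_1|+16e_2^2/\tau$. Let $\Phi$ be the sum of $\nu(J,z)$ over missed rules. Then

$$\mathbb E\Phi\le8\|e_1\|_1+\frac{64}{\tau}\mathbb E\|e_2\|_2^2\le Cd^q\big(\sqrt{w\beta}+\Lambda^{2q+2}M/\sigma\big).$$

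*Missed edges.* Discard the following ones of $A$:

* the exceptions in Lemma 7, at most $\varepsilon w$ in number;
* those in rows with $|A_x|<\varepsilon d$, at most $\varepsilon w$;
* those in rows with $|\bar A_x\triangle A_x|>\sigma|A_x|/(4q)$, at most $4q|\bar A\triangle A|/\sigma$;
* any other $(x,z)$ for which at least $\sigma|A_x|^q/2$ tuples in $A_x^q$ give missed rules, at most $2\Phi/(\sigma(\varepsilon d)^q)$.

For a remaining $(x,z)$, a uniform tuple $J\in A_x^q$ has $z\in T(J)$ with probability at least $\sigma/2$. The uniform laws on $A_x^q$ and $\bar A_x^q$ differ by at most $\sigma/4$ in total variation. Given enough tokens, Step 4 draws $s$ independent uniform tuples from $\bar A_x^q$. It then omits $z$ with probability at most $(1-\sigma/4)^s\le\varepsilon$.

The token count $P$ of row $x$ is Poisson$(\lambda|\bar A_x|)$, so

$$\Pr(P<sq)\le sq\,\mathbb E(P+1)^{-1}\le\frac{sq}{\lambda|\bar A_x|}.$$

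The remaining rows have $|A_x|\le2|\bar A_x|$. Rows with too few tokens thus cost at most $2sqN/\lambda\le2sqw/D$ ones in expectation.

Add these losses and use $\varepsilon^{-C}\sqrt{w\beta}\le\varepsilon w+\varepsilon^{-2C-1}\beta$. ∎

*Proof of Theorem 2.* We bound the losses in the lists and in the blocks.

*Lists.* For a near group, we can take $\Lambda=\ell(1+(2q+2)\log_2d)^a$, and $M\le2w/d$. Since $d\ge D$, this gives

$$\Lambda^{2q+2}M\le C\ell^{2q+2}w/\sqrt D.$$

For a far group, we can take $\Lambda=d$, and $M\le2N/d^{2q+2}$. This gives $\Lambda^{2q+2}M\le2w/D$.

Choose first $1/\xi$ and then $D$ to be sufficiently large powers of $1/\varepsilon$. By Lemmas 6 and 8, the lists omit at most $C\varepsilon w_*+\varepsilon^{-C}\Delta$ ones of $G_0$ in expectation, over all slices. By Lemma 3 with $L=2s^2$, at most $\varepsilon w_*$ further ones lie outside the blocks.

*Blocks.* Put $\eta=\varepsilon/(Lb^2)$, and restrict all matrices to one block. By (F3), there is a 0/1 matrix $X^*$ with $\|X^*-A\|_1\le\eta d^2$ that has at most $\Gamma:=\lceil C(L/\eta)^v\rceil$ distinct rows. Its max-norm is at most $\sqrt\Gamma$, so it is feasible for (4).

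For $0\le X\le1$ we have $\|X-\bar A\|_1=|\bar A|-\langle2\bar A-\mathbf 1,X\rangle$. By optimality and (F4), the solution $X$ of (4) satisfies

$$\|X-\bar A\|_1\le\eta d^2+|\bar A\triangle A|+8\Gamma\|Y-\bar A\|_{\infty\to1}.$$

The sample $Y$ is independent of the blocks, so (F5) gives $\mathbb E\|Y-\bar A\|_{\infty\to1}\le5Ld^2/\sqrt D$. Enlarge $D$ so that $D\ge(40\Gamma L/\eta)^2$.

Thresholding at $1/2$ makes at most $2\|X-\bar A\|_1$ mistakes. A slice has at most $Lb^2N/d$ blocks, and each entry lies in at most $Lb$ of them. The expected number of mistakes in all blocks is therefore at most $4\varepsilon w_*+4Lb\Delta$.

*Total.* A false edge in $\hat E$ is a mistake in some block. A missing edge is absent from $G_0$, absent from the lists, outside the blocks, or a mistake in a block. Conditional on Step 1, we conclude that

$$\mathbb E|\hat E\triangle E|\le C\varepsilon w_*+\varepsilon^{-C}\Delta.$$

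All parameters are at most $\varepsilon^{-C}$. Apply Lemma 4 and replace $\varepsilon$ by $\varepsilon/C$. ∎

## References

Agrawal, R., Imieliński, T., and Swami, A. (1993). Mining association rules between sets of items in large databases. *SIGMOD*.

Alon, N., Fischer, E., and Newman, I. (2007). Efficient testing of bipartite graphs for forbidden induced subgraphs. *SIAM J. Comput.*

Bonnet, É., Geniet, C., Kim, E. J., Thomassé, S., and Watrigant, R. (2021). Twin-width II: small classes. *SODA*.

Bordenave, C., Coste, S., and Nadakuditi, R. R. (2020). Detection thresholds in very sparse matrix completion. arXiv:2005.06062.

Cao, S., Liang, P., and Valiant, G. (2023). One-sided matrix completion from two observations per row. *ICML*.

Chan, T. M. and Har-Peled, S. (2023). On the number of incidences when avoiding an induced biclique in geometric settings. *SODA*.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Ann. Statist.*

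Davenport, M., Plan, Y., van den Berg, E., and Wootters, M. (2014). 1-bit matrix completion. *Inf. Inference*.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*.

Hsieh, C.-J., Natarajan, N., and Dhillon, I. (2015). PU learning for matrix completion. *ICML*.

Hunter, Z., Milojević, A., Sudakov, B., and Tomon, I. (2025). $C_4$-free subgraphs of high degree with geometric applications. arXiv:2506.23942.

Keller, C. and Smorodinsky, S. (2024). Zarankiewicz's problem via $\epsilon$-$t$-nets. *SoCG*.

Kühn, D. and Osthus, D. (2004). Every graph of sufficiently large average degree contains a $C_4$-free subgraph of large average degree. *Combinatorica*.

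Lovász, L. and Szegedy, B. (2010). Regularity partitions and the topology of graphons. In *An Irregular Mind*. Springer.

McCarty, R. (2021). Dense induced subgraphs of dense bipartite graphs. *SIAM J. Discrete Math.* arXiv:2004.00035.

Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. *COLT*.

Tang, Q., Tu, L., Wang, W., and Xu, J. (2016). Network inference by learned node-specific degree prior. arXiv:1602.02386.

Zhang, H. R., Zhang, Z., Nguyen, H. L., and Lan, G. (2026). One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.
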